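\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Dn}{\mathrm{Dn}}

\begin{document}

\title{Self-Annealing and Global Convergence of the Distributed Subgradient Method with Random Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random quantization is usually analyzed as an error that the distributed subgradient method must average out. We prove that it can instead make the method a global optimizer. The quantizer is ordinary stochastic rounding on a fixed grid, no noise is injected, and the stepsizes are polynomial, with the gradient stepsize proportional to the square of the mixing stepsize. The ratio of noise to drift then does not decay. Nevertheless, because the rounding variance vanishes on the grid, the method cools itself at the logarithmic rate of simulated annealing. For generic smooth nonconvex objectives in any dimension, on any connected network, we find the sharp threshold for the stepsize constant in terms of Hajek's critical depth. On one side, for a fine enough grid, the last iterate concentrates near the global minimum with a Gibbs tail. On the other side it is trapped forever with positive probability. A final stage with standard stepsizes gives exact convergence to a global minimizer with probability arbitrarily close to one. The results require the local gradients to disagree in sign. This can always be arranged without changing the objective, and it cannot be dropped.
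\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, nonconvex optimization, random quantization, simulated annealing.
\end{IEEEkeywords}

\section{Introduction}
In the distributed subgradient method (DSG) \cite{NO}, agents minimize an average $f$ of private objectives by combining local gradient steps with averaging over a network. When bandwidth is limited, they exchange randomly rounded parameters. A stepsize $\alpha_k$ weights the gradient, and a second stepsize $\beta_k$ weights the rounded messages \cite{RMHP,DMR}.

Xia, Du and Ren \cite{XDR} studied this method for weakly convex objectives with Lipschitz gradients. Their Theorem 2 asserts that the Moreau envelope along the iterates converges to its \emph{global} minimum. The last step of its proof treats the envelope as convex, and the assertion fails in that generality (Proposition \ref{prop:wall}). It does raise a basic question: can the rounding that is already present in the messages carry the network to a global minimum?

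There are two reasons to doubt it. The rounding noise depends on the state, and such noise generally selects the minimizer of an energy other than $f$ \cite{AIMM}. Moreover, the noise in each coordinate vanishes on every grid hyperplane normal to that coordinate. We show that the second feature repairs the first, and that it also supplies the cooling schedule.

\subsection{Main Contributions}
For $N$ agents and grid spacing $\Delta$, we use the stepsizes
\begin{equation}\label{eq:steps}
\beta_k=\frac{\beta_0}{(k+1)^{\lambda}},\qquad \alpha_k=\frac{\Delta^2}{4NT}\,\beta_k^2,
\end{equation}
where $0<\beta_0\le1$, $0<\lambda<1/2$ and $T>0$. Put
\[
D=T(1-2\lambda)/\lambda,
\]
and let $H^*$ be the critical depth of $f$ (Definition \ref{def:depth}).

\textbf{Self-Annealing}: If $D>H^*$, then for any $\eta>0$ and any sufficiently fine fixed grid, every agent satisfies
\[
\PP\big(f(\x_{i,k})\ge f^*+h\big)\le \beta_k^{(h-\eta)/T}
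\]
for all $h\ge0$ and all large $k$ (Theorem \ref{thm:global}). This is the tail of a Gibbs law at temperature $T/(\lambda\log k)$, although the algorithm contains no logarithm. A matching lower bound holds for small $h$. Switching later to standard stepsizes yields exact convergence to a global minimizer with high probability (Proposition \ref{prop:exact}).

\textbf{Sharp Threshold}: If $D<H^*$ and the grid is fine, then from every initial condition the agents are trapped in a suboptimal well with positive probability (Theorem \ref{thm:trap}).

Informally, the mechanism is as follows. In grid units, the rounding variance at a small distance $y$ from a grid point is about $y$. Disagreement between the agents keeps it from falling much below $\beta_k$. The exponential cost of moving uphill is the slope times the integral of the inverse variance. That integral is about $2\log(1/\beta_k)$ per grid point, whatever the network and the size of the disagreement. As a result, crossing one hyperplane against a slope $g$ has probability about $\beta_k^{g\Delta/T}$. Along a path, these exponents add up to a Riemann sum for the increase of $f$.

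\subsection{Related Works}
Rates for quantized DSG on convex problems appear in \cite{RMHP,DMR,XDR}. Convergence to stationarity for nonsmooth nonconvex problems is studied in \cite{CGS} with exact messages and in \cite{ZXL} with compressed ones. The closest work is that of Bo and Wang \cite{BW}, who first used quantization noise to avoid saddle points in distributed optimization. They design a switching quantizer whose noise does not vanish, and their guarantee is second-order stationarity. We treat the standard quantizer and escape from local minima. The tendency of randomized consensus to settle on a grid point was observed in \cite{ACR}. Rounding the stored iterate of centralized gradient descent is a different process, for which \cite{Li,SR} prove non-concentration results.

Swenson \emph{et al.} \cite{SKPM} obtain distributed global convergence by injecting Gaussian noise on a prescribed schedule, following \cite{GM}. In \cite{ZO}, the observation noise of a zeroth-order method plays this role, again with a logarithmic factor built into the stepsizes. The critical depth as the threshold for annealing is due to Hajek \cite{Hajek}; see \cite{HKS} for diffusions. Our last step reduces the process to a finite chain with rare transitions, an idea taken from \cite{FW,Tsi}. The large deviation theory for stochastic gradients in \cite{AIMM} assumes a positive definite noise covariance and a small-noise limit. Neither holds here, and our exponents come entirely from the degeneracy.

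\section{Preliminaries}
\subsection{Notations and Definitions}
We write $x^j$ for the $j$th coordinate of $\x$, $\partial_j$ for the corresponding derivative, and $u_+=\max\{u,0\}$. A bar denotes an average over agents, and $\mathscr F_t$ is the history before the messages of round $t$ are drawn. The problem is
\[
\min_{\x\in\X}f(\x)=\frac1N\sum_{i=1}^Nf_i(\x),\qquad \X=[-1,1]^d,
\]
with optimal value $f^*$ and solution set $\X^*$.

\begin{definition}[Critical Depth]\label{def:depth}
Let $\Gamma(\x,\x')$ be the infimum of $\max_\gamma f$ over continuous paths $\gamma$ in $\X$ from $\x$ to $\x'$. Then
\[
H^*=\max_{\z:\nabla f(\z)=0}\ \min_{\x^*\in\X^*}\big[\Gamma(\z,\x^*)-f(\z)\big].
\]
\end{definition}

\subsection{Distributed Subgradient with Random Quantization}
Let $1/\Delta$ be an integer, for example a power of two. The message $\mathbf q_{i,k}$ rounds each coordinate of $\x_{i,k}$ without bias to an adjacent point of $\Delta\mathbb Z$. The roundings are independent given $\mathscr F_k$. Rounding $\Delta y$ has variance $\Delta^2s(y)$, where
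\[
s(y)=(y-\lfloor y\rfloor)(1-y+\lfloor y\rfloor).
\]
From arbitrary initial points in $\X$, the method of \cite{DMR,XDR} is
\begin{multline}\label{eq:alg}
\x_{i,k+1}=\mathcal P_{\X}\Big[(1-\beta_k)\x_{i,k}+\beta_k\sum_la_{il}\mathbf q_{l,k}\\
-\alpha_k\nabla f_i(\x_{i,k})\Big].
\end{multline}
The projection $\mathcal P_\X$ clips each coordinate.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $f_i$ has a Lipschitz gradient on a neighborhood of $\X$, and $x^j\partial_jf(\x)>0$ whenever $\x\in\X$ and $|x^j|=1$.
\end{assumption}
Thus all local minimizers are interior. Let $L$ bound $\|\nabla f\|$, and let $\nu>0$ be a Lipschitz constant of $\nabla f$.

\begin{assumption}[Doubly Stochastic]
The matrix $\mathbf A=[a_{il}]$ is symmetric and doubly stochastic, with second largest singular value $\sigma_2<1$.
\end{assumption}

\begin{assumption}[Dissent]\label{as:dissent}
For all $\x\in\X$ and all $j$, $\min_i\partial_jf_i(\x)<0<\max_i\partial_jf_i(\x)$.
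\end{assumption}
This does not restrict $f$. It holds once one agent adds $c\langle\mathbf 1,\x\rangle$ to its objective and another subtracts it, with $c$ large. Zero-sum masks of this kind are used for privacy in \cite{GV}.

\begin{assumption}[General Position]\label{as:tame}
The function $f$ is semialgebraic, or analytic near $\X$. For each nonempty $J\subset\{1,\dots,d\}$ and each fixed value of the coordinates outside $J$, the system $\partial_jf=0$, $j\in J$, has finitely many solutions in $\X$.
\end{assumption}
By B\'ezout's theorem, this holds for a generic polynomial of any degree at least two. It also holds for every polynomial plus $c\sum_j(x^j)^{2m}$, where $c>0$ and $2m$ exceeds the degree. We denote the stationary points by $\z_1,\dots,\z_M$.

\section{Main Results and Convergence Analysis}
Assumptions \ref{as:smooth}--\ref{as:tame} and \eqref{eq:steps} are in force unless stated otherwise. We fix $\Delta$, let $k\to\infty$, and study times in $I=[k/2,3k]$. Set
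\begin{gather*}
\beta=\beta_k,\quad \ell=\log(1/\beta),\quad \eps=\beta^{1/T},\quad \rho=\beta\ell^7,\\
n_0=\lceil\ell^{2/3}\beta^{-2}\rceil,\qquad n_1=\lceil n_0\eps^{-\Delta^{3/2}}\rceil.
\end{gather*}
Note that $\beta/2\le\beta_t\le2\beta$ on $[k/4,3k]$. A quantity is \emph{negligible} if it is $O(\beta^p)$ for every $p$. Constants $c,C$ and terms $o(1)$ may depend on the problem and on $\Delta$, but they are uniform over trajectories. All proofs are in the Appendix.

\subsection{Analysis of a Single Coordinate}
Fix $j$, and put $y_{i,t}=x^j_{i,t}/\Delta$ and $g_{i,t}=\Delta\,\partial_jf_i(\x_{i,t})/(2T)$. Then \eqref{eq:alg} becomes
\begin{equation}\label{eq:scalar}
\y_{t+1}=\mathcal P\Big[(1-\beta_t)\y_t+\beta_t\mathbf A(\y_t+\mathbf e_t)-\frac{\beta_t^2}{2N}\g_t\Big].
\end{equation}
Here $\mathbf e_t$ is the error of random rounding to integers, and $\mathcal P$ clips to $[-1/\Delta,1/\Delta]$.

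\begin{lemma}\label{lem:cons}
Outside an event of negligible probability, for every coordinate and every $t\in I$,
\begin{equation}\label{eq:cons}
\max_i|y_{i,t}-\bar y_t|+\max_{0\le t-u\le\ell^2/\beta}|\bar y_t-\bar y_u|\le\frac{s(\bar y_t)+\rho}{\ell}.
\end{equation}
\end{lemma}

The other coordinates enter \eqref{eq:scalar} only through $\g_t$. We therefore study the \emph{controlled system}, in which \eqref{eq:scalar} starts at a time $t_0\in I$ and $\g_t$ is an arbitrary function of the past of this one coordinate. Given constants $G,\mu>0$, call $t\in I$ \emph{admissible} if
\begin{enumerate}
\item $\max_i|y_{i,t}-\bar y_t|\le(s(\bar y_t)+\rho)/\ell$;
\item $\|\g_t\|_\infty\le G$, $\min_ig_{i,t}\le-\mu$ and $\max_ig_{i,t}\ge\mu$;
\item $\|\g_t-\g_u\|_\infty\le\mu/2$ whenever $t_0\le u\le t\le u+\ell/\beta$.
\end{enumerate}
Choose $G$ and $\mu$ using compactness and Assumption \ref{as:dissent}. For large $k$, as long as \eqref{eq:cons} holds in all coordinates, every time is admissible for the algorithm and
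\begin{equation}\label{eq:gbar}
\bar g_t=\Delta\,\partial_jf(\bar\x_t)/(2T)+O(1/\ell).
\end{equation}

The next two lemmas determine the cost of crossing a grid point. Both hold uniformly over controls, and both have mirror images for downward moves.

\begin{lemma}\label{lem:upper}
Let $\theta>0$, $m\in\mathbb Z+\frac12$, $|m|\le1/\Delta-\frac32$, and $|\bar y_{t_0}-m|\le3\beta$. The probability that $\bar y$ leaves $(m-1,m+1)$ upward, with all earlier times admissible and satisfying $\bar g_t\ge\theta$, is at most $\beta^{2\theta-o(1)}$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $\theta\ge0$, $m\in\mathbb Z+\frac12$, $|m|<1/\Delta$, and $m-\frac54\le\bar y_{t_0}\le m$. Put $\chi=0$ if $\bar y_{t_0}\ge m-\frac14$, and $\chi=1$ otherwise. Call $t$ a violation if it is not admissible or if $\bar g_t>\theta$. With probability at least $\beta^{2\theta\chi+o(1)}$, one of the following happens during the next $n_0$ steps:
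\begin{enumerate}
\item $\bar y$ stays in $[m-2,m+2]$ and ends within $\frac14$ of $m$;
\item a violation occurs before $\bar y$ leaves $[m-2,m+2]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:prod}
Let $E_j$ be an event determined by the states, controls and messages of coordinate $j$ over a finite horizon starting at $t_0$. If $\PP(E_j)\le p_j$ under every control, then $\PP(\bigcap_jE_j\mid\mathscr F_{t_0})\le\prod_jp_j$ for the algorithm. The same holds with both inequalities reversed.
\end{lemma}

\subsection{Analysis of Paths}
For a Lipschitz path $\gamma$ in $\X$ and $\delta\ge0$, define
\[
\Up_\delta(\gamma)=\sum_j\int\big(\partial_jf(\gamma)\dot\gamma^j-\delta|\dot\gamma^j|\big)_+\,dt.
\]
Let $\Dn_\delta(\gamma)$ be the same quantity for the reversed path. Let $V(\x,\x')$ be the infimum of $\Up_0$ over paths from $\x$ to $\x'$.

On a fixed grid, slopes below some small $\delta$ cannot be charged, and a long path might exploit this to climb for free. For example, $x^1x^2+x^2x^3+x^3x^1$ equals $-c^2$ on a closed hexagon of edges of $[-c,c]^3$. An axis-parallel spiral with slowly decreasing $c$ climbs from $-1$ toward $0$ with $\Up_\delta=0$. Assumption \ref{as:tame} excludes this.

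\begin{lemma}\label{lem:geo}
For every $\eta>0$ there is $\delta>0$ such that every Lipschitz path $\gamma$ in $\X$ from $\x$ to $\x'$, of any length, satisfies
$f(\x')-f(\x)\le(1+\eta)\Up_\delta(\gamma)+\eta$.
\end{lemma}

\begin{lemma}\label{lem:trans}
Let $\omega>0$. There are $r\in(0,\omega/L]$ and $\Delta_0>0$, depending only on $f,\lambda,T,\omega$, such that the closed balls $\mathcal B_a$ of radius $r$ about $\z_a$ are disjoint and the following holds. For $\Delta\le\Delta_0$ there is an integer $P$ such that, for large $k$, there is a stopping time $\zeta$ with these properties.
\begin{enumerate}
\item[(i)] $\PP(\zeta\le3k)$ is negligible, $n_1\le\beta^{-2}\eps^{-\omega}$, and $n_1=o(k)$. Within $I$ and before $\zeta$, \eqref{eq:cons} holds and $\bar\x$ visits $\bigcup_a\mathcal B_a$ in every interval of $n_1$ steps.
\end{enumerate}
For every stopping time $t\in[k/2,2k]$, given $\mathscr F_t$ and on $\{t<\zeta\}$:
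\begin{enumerate}
\item[(ii)] For each $\x\in\X$, with probability at least $\eps^{V(\bar\x_t,\x)+\omega}$, either $\|\bar\x_{t+Pn_0}-\x\|\le r$ or $\zeta\le t+Pn_0$.
\item[(iii)] For each $h$, the probability that $f(\bar\x_u)\ge f(\bar\x_t)+h$ for some $u\in[t,t+2n_1]$ with $u<\zeta$ is at most $\eps^{h-\omega}$.
\end{enumerate}
\end{lemma}

\subsection{Global Convergence}
\begin{theorem}\label{thm:global}
Suppose $D>H^*$, and let $\eta>0$. There is $\Delta_0=\Delta_0(f,\lambda,T,\eta)>0$ such that for every $\Delta\le\Delta_0$, every initial condition, every agent $i$ and all large $k$,
\begin{equation}\label{eq:main}
\PP\big(f(\x_{i,k})\ge f^*+h\big)\le\beta_k^{(h-\eta)/T}\quad\text{for all }h\ge0.
\end{equation}
Moreover, there is $h_0=h_0(f)>0$ such that this probability is at least $\beta_k^{(h+\eta)/T}$ for $0\le h\le h_0$.
\end{theorem}

\begin{theorem}\label{thm:trap}
Suppose $D<H^*$. There are $\Delta_0=\Delta_0(f,\lambda,T)>0$ and a non-global local minimizer $\z$ of $f$ such that for every $\Delta\le\Delta_0$ and every initial condition,
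\[
\PP\Big(\liminf_{k\to\infty}\min_if(\x_{i,k})\ge f(\z)\Big)>0.
\]
\end{theorem}

A second stage removes the tolerance $\eta$ without refining the grid.

\begin{proposition}\label{prop:exact}
Suppose $D>H^*$ and $\Delta$ is sufficiently small. Use \eqref{eq:steps} for $k<K$, and $\alpha_k=1/k$, $\beta_k=k^{-0.6}$ for $k\ge K$. The probability that all agents converge to a common global minimizer tends to one as $K\to\infty$.
\end{proposition}

These schedules satisfy the summability conditions of \cite[Theorem 2]{XDR}. So the global convergence asserted there can be attained with any confidence below one. Without dissent, it can fail with certainty.

\begin{proposition}\label{prop:wall}
Drop Assumption \ref{as:dissent} and \eqref{eq:steps}. Let $\tau\in\Delta\mathbb Z$ and $r>0$, and suppose $\partial_jf_i(\x)\ge0$ for all $i$ whenever $|x^j-\tau|\le r$. Use any stepsizes with $\beta_k\le1/2$ and $\alpha_k\max_{i,\x}\|\nabla f_i(\x)\|\le r/2$. If $x^j_{i,0}\le\tau$ for all $i$, then $x^j_{i,k}\le\tau$ for all $i$ and $k$.
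\end{proposition}

\textbf{Remark.} The threshold and the exponent in \eqref{eq:main} involve the network only through $N$ in \eqref{eq:steps}. The resolution $\Delta_0$ depends neither on the network nor on how $f$ is split among the agents. The results are asymptotic: we give no numerical bound on $\Delta_0$ or on the time after which \eqref{eq:main} holds. The boundary case $D=H^*$ and nonsmooth objectives are not covered.

\section{Example}
Let $d=1$, $N=2$ and $f(x)=12x^4+4x^3-6x^2-3x$. This function has a local minimum at $-1/2$, a local maximum at $-1/4$, and its global minimum at $1/2$. Hence $H^*=f(-1/4)-f(-1/2)=7/64$. Take $\beta_k=\frac12(k+1)^{-1/3}$ and $\alpha_k=c\Delta^2(k+1)^{-2/3}$, so that $D=T=1/(32c)$.

With $f_1=f+46x$ and $f_2=f-46x$, Theorem \ref{thm:global} applies for $c<2/7$ and Theorem \ref{thm:trap} applies for $c>2/7$. With $f_1=f_2=f$ and a fine dyadic grid, Proposition \ref{prop:wall} applies at $\tau=-3/8$. Agents that start to its left never approach $1/2$. The same is true for all sufficiently small stepsizes allowed in \cite{XDR}.

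\appendix
\subsection{Proof of Lemma \ref{lem:cons}}
\begin{proof}
Before the gradient step, the point in \eqref{eq:scalar} lies in the box. Clipping therefore moves it by $O(\beta^2)$, and
\[
\y_{t+1}=(\mathbf I-\beta_t(\mathbf I-\mathbf A))\y_t+\beta_t\mathbf A\mathbf e_t+O(\beta^2).
\]
The matrix contracts $\mathbf 1^\perp$ by the factor $1-(1-\sigma_2)\beta_t$. Let $n=\lfloor\ell^2/\beta\rfloor$, $S_t=\frac1N\sum_is(y_{i,t})$ and $S^*_t=\max_{t-n\le u\le t}S_u$. Let $E_t$ be the left side of \eqref{eq:cons}.

Unroll at most $n$ steps. Each difference in $E_t$ equals $O(\beta\ell^2)$ plus a martingale sum with deterministic weights, increments $O(\beta)$, and predictable variance at most $C\beta\ell^2S_t^*$. By Freedman's inequality \cite{Freedman}, a martingale sum with increments bounded by $a$ has modulus at least $x$ and predictable variance at most $v$ with probability at most $2e^{-x^2/(2v+2ax)}$. Apply this with $x=\ell\sqrt v+\ell^2\beta$ for $v=\beta^2,2\beta^2,4\beta^2,\dots$. A union bound gives, outside a negligible event,
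\[
E_t\le C\ell^2\big(\sqrt{\beta S_t^*}+\beta\big)\qquad(k/3\le t\le3k).
\]

Fix $t\in I$ and let $F_m=\max_{t-mn\le u\le t}E_u$. Since $s$ is $1$-Lipschitz, $S_u\le s(\bar y_t)+(m+2)F_{m+1}$ for $t-(m+1)n\le u\le t$. For $m\le\ell$, Young's inequality then gives
\[
F_m\le F_{m+1}/e+C\ell^2\sqrt{\beta s(\bar y_t)}+C\ell^5\beta.
\]
Iterating, and using $F_m\le4/\Delta$, we obtain $E_t\le C\ell^2\sqrt{\beta s(\bar y_t)}+C\ell^5\beta\le(s(\bar y_t)+\rho)/\ell$.
\end{proof}

We record two facts about admissible times. First, the increment $Z_t$ of $\bar y$ before clipping satisfies $|Z_t|\le3\beta$ and, given the past,
\begin{equation}\label{eq:mom}
\E Z_t=-\frac{\beta_t^2\bar g_t}{2N},\qquad \operatorname{Var}Z_t=\frac{\beta_t^2S_t}{N}.
\end{equation}
Second,
\begin{equation}\label{eq:S}
(1-2/\ell)s(\bar y_t)\le S_t\le(1+1/\ell)(s(\bar y_t)+\rho).
\end{equation}
The Lipschitz property of $s$ gives the upper bound, and gives the lower bound when $s(\bar y_t)\ge\rho$. Otherwise all $y_{i,t}$ lie within $3\rho$ of one integer $p$, so $S_t\ge(1-3\rho)|\bar y_t-p|\ge(1-3\rho)s(\bar y_t)$.

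Below, $w_a(u)=\int_0^u(s(v)+a)^{-1}dv$. For $a\in\{\beta,\rho\}$ we have $w_a(1)=(2+o(1))\ell$. The test functions built from $w_a$ are regularized versions of the classical scale function of a one-dimensional diffusion.

\subsection{Proof of Lemma \ref{lem:upper}}
\begin{proof}
Fix $0<\theta'<\theta$ and let $\Phi(u)=\int_{-\infty}^ue^{\theta'w_\rho(v)}dv$. Then $\Phi(u+1)=e^{\theta'w_\rho(1)}\Phi(u)$ and $\Phi''=\theta'\Phi'/(s+\rho)$. Since $\beta=o(\rho)$, $\Phi''$ varies by a factor $1+o(1)$ over one step. No clipping occurs. By Taylor's formula, \eqref{eq:mom} and \eqref{eq:S}, the expected increment of $\Phi(\bar y_t)$ is at most
\[
\frac{\beta_t^2}{2N}\Phi'(\bar y_t)\big(\theta'-\theta+o(1)\big)\le0
\]
until the exit time or the first failure of the conditions. Optional stopping bounds the probability by $\Phi(m+3\beta)/\Phi(m+1)$. As $w_\rho'$ is bounded near $m$, this is at most $2e^{-\theta'w_\rho(1)}$. Let $\theta'\uparrow\theta$.
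\end{proof}

\subsection{Proof of Lemma \ref{lem:lower}}
\begin{proof}
Translate by an integer so that $m=1/2$. Set $u_0=1/8$ if $\chi=0$, and $u_0=-7/8$ if $\chi=1$. In the region used below, clipping can occur only if $0$ is the lower wall, and then it only increases the $y_i$. At a violation we stop, declare success, and give the current test function its largest value in that region. This preserves all the inequalities below, so we compute at times that are not violations.

\emph{Step 1: Leaving a grid point.} Put $\mathbf v=\y/\beta$. We claim that for every $R$ there are $c_1,C_1>0$ with the following property. From $|\bar v|<R$, with probability at least $c_1$, $\bar v$ reaches $R+2$ within $C_1/\beta$ steps and before falling to $-C_1$.

While $\bar v$ is bounded, all $|y_i|\le1/2$. Agent $i$ then sends $\operatorname{sign}y_i$ with probability $\beta|v_i|$, and sends $0$ otherwise. If $\|\mathbf v\|_1>M_0$, the unclipped increment of $\bar v$ is bounded by $3$, has mean at least $-C\beta$, and has variance at least $\beta M_0/(8N^2)$. Since $e^x\ge1+x+x^2/5$ for $x\ge-3$, the process $e^{\bar v_t-\beta t}$ is a submartingale there if $M_0$ is large.

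Stop when $\|\mathbf v\|_1\le M_0$, when $|\bar v|\ge R+2$, or after $\lceil(2R+7)/\beta\rceil$ steps. Let $\pi$ be the probability of stopping with $\|\mathbf v\|_1\le M_0$ or $\bar v\ge R+2$. Then $e^{-R}\le\pi e^{R+5}+2e^{-R-2}$, so $\pi\ge c$.

It remains to start from $\|\mathbf v\|_1\le M_0$. Choose $i_*$ with $g_{i_*}\le-\mu$. By admissibility, $g_{i_*}\le-\mu/2$ for the next $O(1/\beta)$ steps. Consider the following pattern. For $\lceil C_2/\beta\rceil$ steps all messages are $0$. In the next $\lfloor1/\beta\rfloor$ steps, agent $i_*$ sends $+1$ exactly $p$ times, and all other messages are $0$.

In a round of zero messages, before clipping,
\[
v_{i,t+1}=(1-\beta_t)v_{i,t}+\beta_t\Big(-\frac{\beta_tg_{i,t}}{2N\beta}\Big).
\]
Along the pattern we thus have $-M_1\le v_i\le M_1+2p$, where $M_1=\max\{M_0,G\}$. For large $C_2$, also $v_{i_*}\ge\mu/(16N)$ throughout the second part. Each positive message adds at least $1/(2N)$ to $\bar v$, and at least $1/8$ of this survives to the end. So finally $\bar v\ge-M_1+p/(16N)\ge R+2$, for a large constant $p$. The pattern has probability at least
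\[
\binom{\lfloor1/\beta\rfloor}{p}\Big(\frac{\beta\mu}{16N}\Big)^p\big(1-\beta(M_1+2p)\big)^{N(C_2+2)/\beta}\ge c.
\]
This proves the claim.

\emph{Step 2: Reaching $m$.} Fix $\theta'>\theta$, put $\Lambda=\ell^{2/3}$, and define
\begin{gather*}
\Phi_0(u)=\int_{u_0}^ue^{\theta'w_\beta(v)+\Lambda v}\,dv,\\
\Phi=\Phi_0+Q\big(\Phi_0-\Phi_0((R+1)\beta)\big)_+.
\end{gather*}
Both are convex and increasing, and $\Phi\le\Phi'/\Lambda$. When $\chi=0$ we take $Q=0$, and only the first case below arises.

Suppose $u_0<\bar y_t<m$ and $|\bar y_t|\ge R\beta$. We have $\Phi_0''\ge\theta'\Phi_0'/(s+\beta)$, and over one step this lower bound changes by a factor at least $1-C/R-o(1)$. By \eqref{eq:mom} and \eqref{eq:S}, the expected increment of $\Phi_0$ is at least
\[
\frac{\beta_t^2}{2N}\Phi_0'(\bar y_t)\big[\theta'(1-C/R-o(1))-\theta\big]\ge c\beta^2\Phi_0'(\bar y_t)
\]
for a large constant $R$. Since $\Phi$ is an increasing convex function of $\Phi_0$, its expected increment is at least $c\beta^2\Phi'\ge c\Lambda\beta^2\Phi$.

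Suppose instead that $|\bar y_t|<R\beta$. Treat as a single move the block that ends when $\bar v\ge R+2$, when $\bar v\le-C_1$, or after $\lceil C_1/\beta\rceil$ steps. By Step 1, the expected increment of $\Phi$ over the block is at least
\[
(c_1Q-C_1-R-3)\,\beta\,\Phi_0'(R\beta)\ge\Lambda\beta\,\Phi(\bar y_t)
\]
for a large constant $Q$.

Hence, for a small $c'>0$, $e^{-c'\Lambda\beta^2(t-t_0)}\Phi(\bar y_t)$ is a submartingale along these moves. Stop it on leaving $(u_0,m)$, or at the first move that ends after $n_0/2$ steps. Since $\Phi\le0$ below $u_0$, the probability of reaching $m$ in time is at least
\[
\frac{\Phi(\bar y_{t_0})}{\Phi(5/8)}-e^{-c'\ell^{4/3}/2}\ge\beta^{2\theta'\chi+o(1)}.
\]
Here we used $\bar y_{t_0}\ge u_0+1/8$, $\Lambda=o(\ell)$, and $w_\beta(5/8)-w_\beta(u_0)=2\chi\ell+O(1)$.

\emph{Step 3: Staying near $m$.} Let $\Psi(u)=e^{-C_3(u-m)^2}-e^{-C_3/16}$. For $|\bar y_t-m|<1/4$ we have $S_t\ge1/8$. For large $C_3$, $\Psi''/8-G|\Psi'|\ge c$ on $1/8\le|u-m|\le1/4$, while $\Psi\ge c$ closer to $m$. Taylor's formula gives
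\[
\E[\Psi(\bar y_{t+1})_+\mid\mathscr F_t]\ge(1-C\beta^2)\Psi(\bar y_t).
\]
So $\bar y$ stays within $1/4$ of $m$ for the remaining steps with probability at least $ce^{-C\ell^{2/3}}=\beta^{o(1)}$. Let $\theta'\downarrow\theta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:prod}}
\begin{proof}
Let $W_{j,t}$ be the supremum, over future controls, of the probability of $E_j$ given the history of coordinate $j$ before $\g_t$ is chosen. The control used by the algorithm is $\mathscr F_t$-measurable, so $\E[W_{j,t+1}\mid\mathscr F_t]\le W_{j,t}$. Given $\mathscr F_t$, the variables $W_{j,t+1}$ are independent. Thus $\prod_jW_{j,t}$ is a supermartingale, and its final value is the indicator of $\bigcap_jE_j$. For the reverse inequality, use infima.
\end{proof}

\subsection{Proof of Lemma \ref{lem:geo}}
\begin{proof}
Let $J(\x)=\{j:\partial_jf(\x)=0\}$. Call a subset of $\X$ \emph{good} if, for all $\eta\in(0,1)$ and $\delta'>0$, there is $\delta\in(0,\delta']$ such that every path in the subset, from $\x$ to $\x'$, satisfies
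\begin{equation}\label{eq:good}
f(\x')-f(\x)\le(1+\eta)\Up_\delta-(1-\eta)\Dn_{\delta'}+\eta.
\end{equation}
We show that $\X$ is good. Balls and neighborhoods are relative to $\X$.

\emph{Step 1: For each $r>0$ there is $c(r)>0$ such that paths of diameter at least $r$ have $\Up_{c(r)}+\Dn_{c(r)}\ge c(r)$.}
Otherwise there are such paths $\gamma_n$ with $\Up_{1/n}+\Dn_{1/n}\le1/n$, whose images converge in the Hausdorff metric to a set $\mathcal K$. Choose $\mathbf p\in\mathcal K$ with $J=J(\mathbf p)$ of least cardinality. Take a closed ball $O$ about $\mathbf p$, of radius below $r/3$, on which $\partial_lf\ne0$ for all $l\notin J$. Then $J(\x)=J$ on $\mathcal K\cap O$.

Take subpaths in $O$ that run from near $\mathbf p$ to the bounding sphere. Along them, the variation of each coordinate $l\notin J$ tends to zero. A subsequential limit is therefore an infinite connected subset of $\mathcal K\cap O$ on which these coordinates are constant. This is impossible if $J=\emptyset$, and contradicts Assumption \ref{as:tame} otherwise.

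\emph{Step 2: A compact set is good if each of its points has a good neighborhood.}
Take a finite cover. For some $r>0$, any path in the set splits into pieces that each lie in one member of the cover, all but the last having diameter at least $r$. Put $c=c(r)$ and $\delta_1=\min\{\delta',c\}$. Apply \eqref{eq:good} to each piece with parameters $(\eta_1,\delta_1)$ and a common $\delta$. There are at most $1+(\Up_\delta+\Dn_{\delta_1})/c$ pieces. Summing gives \eqref{eq:good} whenever $\eta_1(1+1/c)\le\eta$.

\emph{Step 3: Every point has a good neighborhood.}
Suppose the closed set $\mathcal Z$ of points without one is nonempty. Each set $\{\x:J(\x)=J\}$ is definable in an o-minimal structure, so it is a finite union of $C^1$ cells \cite{vdD}. List the coordinates outside $J$ first. By Assumption \ref{as:tame}, each cell is then the graph of a $C^1$ map over a $C^1$ submanifold of the space of these coordinates. Hence $\X$ is a countable union of compact sets, on each of which $J(\x)$ is a constant $J$ and $\x^J$ is a Lipschitz function of $\x^{J^c}$.

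By Baire's theorem, there is a closed ball $O$, centered in $\mathcal Z$, such that $\mathcal Z'=\mathcal Z\cap O$ lies in one of these sets. Shrink $O$ so that $|\partial_lf|\ge c_0>0$ on $O$ for $l\notin J$. For $\x,\x'\in\mathcal Z'$ and $\mathbf u=(\x'-\x)^{J^c}$,
\[
f(\x')-f(\x)=\langle\nabla_{J^c}f(\x),\mathbf u\rangle+O(\|\mathbf u\|^2).
\]
By Whitney's theorem \cite{Whitney}, continuous first-order data on a compact set with a uniformly $o(\|\mathbf u\|)$ remainder extend to a $C^1$ function. So there is a $C^1$ function $F$, depending only on $\x^{J^c}$, with $F=f$ and $\nabla F=\nabla f$ on $\mathcal Z'$. We now show that $O$ is good, which is a contradiction.

Fix $\eta,\delta'$, and let $\varrho$ denote the distance to $\mathcal Z'$. Choose $R>0$ so that on $O\cap\{\varrho\le R\}$,
\begin{gather*}
|F-f|\le\eta/4,\qquad|\partial_jf|\le\delta'\ \ (j\in J),\\
|\partial_lF-\partial_lf|\le\eta c_0/2\ \ (l\notin J).
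\end{gather*}
Let $\delta\le\eta c_0/4$. Comparing integrands coordinate by coordinate, $F$ increases by at most $(1+\eta)\Up_\delta-(1-\eta)\Dn_{\delta'}$ along any path in this set.

Put $c=c(R/2)$, $\delta_1=\min\{\delta',c\}$ and $\eta_1=\eta/(1+3/c)$. Choose $0<R'<R/2$ with $|F-f|\le\eta_1$ on $O\cap\{\varrho\le R'\}$. By Step 2, $O\cap\{\varrho\ge R'\}$ is good. Decrease $\delta$ so that \eqref{eq:good} holds there with parameters $(\eta_1,\delta_1)$.

It remains to treat a path in $O$ that meets $\{\varrho\le R'\}$. Call a maximal time interval with $\varrho>R'$ \emph{long} if $\varrho$ reaches $R$ in it. There are finitely many long intervals. Apply \eqref{eq:good} on their closures, and apply the bound for $F$ on the remaining pieces.

Each long interval causes an additive error of at most $3\eta_1$, including the exchange of $F$ and $f$ at its ends. It has diameter at least $R/2$, so by Step 1 this error is at most $3\eta_1/c$ times its value of $\Up_\delta+\Dn_{\delta_1}$. The two ends of the whole path add at most $\eta/2$. Summing gives \eqref{eq:good}.

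Steps 2 and 3 show that $\X$ is good.
\end{proof}

\subsection{Proof of Lemma \ref{lem:trans}}
\begin{proof}
In this proof, constants in $O(\cdot)$ depend only on $f$. A \emph{center} is a point of $\X\cap\Delta(\mathbb Z+\frac12)^d$. We say $\bar\x$ is \emph{parked} at a center $\mathbf p$ if $\|\bar\x-\mathbf p\|_\infty\le\Delta/4$. A \emph{slot} is $n_0$ steps. Take $\Delta$ so small that $x^j\partial_jf>0$ whenever $|x^j|\ge1-2\Delta$.

\emph{Elementary moves.} Put $C_0=4\nu\sqrt d$. Counting a failure of \eqref{eq:cons} as success, Lemmas \ref{lem:lower} and \ref{lem:prod} and \eqref{eq:gbar} give the following bounds for one slot.
\begin{enumerate}
\item[(a)] From any point, $\bar\x$ parks at a center within $\ell_\infty$-distance $\Delta$ with probability at least $\eps^{dC_0\Delta^2+o(1)}$. For this, move each coordinate to the next half-integer in its initially downhill direction.
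\item[(b)] If parked at $\mathbf p$, it parks at a neighboring center $\mathbf p\pm\Delta\mathbf e^j$ with probability at least $\eps^{\Delta(\pm\partial_jf(\mathbf p)+C_0\Delta)_++o(1)}$. Here $\mathbf e^j$ is the $j$th unit vector.
\item[(c)] If parked at $\mathbf p$, it parks there again with probability at least $\eps^{o(1)}$.
\end{enumerate}
For parked coordinates that are not moved, we take $\theta=G$ and $\chi=0$. Violations cause no difficulty. Indeed, the slope bounds hold as long as all coordinates stay in their intervals $[m-2,m+2]$. The first coordinate to leave would therefore do so without an earlier violation, which its event in Lemma \ref{lem:lower} forbids.

\emph{Proof of (i).} After (a), make downhill moves (b) as long as some $|\partial_jf(\mathbf p)|\ge C_0\Delta$. Each stays in $\X$, decreases $f$, and has probability $\eps^{o(1)}$. This ends at a center with gradient $O(\Delta)$, and then $\bar\x\in\bigcup_a\mathcal B_a$ if $\Delta$ is small relative to $r$. So within a bounded number of slots, $\bar\x$ visits $\bigcup_a\mathcal B_a$ with probability at least $\eps^{O(\Delta^2)}$. An interval of $n_1$ steps contains at least $c\eps^{-\Delta^{3/2}}$ such trials. For small $\Delta$, all of them fail with negligible probability.

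By Azuma's inequality, it is also negligible that some $\bar y$ moves by $1/2$ within $(\beta\ell)^{-2}$ steps of $I$. Let $\zeta$ be the first time in $I$ at which such a fast move, a gap of $n_1$ steps between visits, or a failure of \eqref{eq:cons} is observed. The bounds on $n_1$ hold for small $\Delta$, since $\lambda<1/2$.

\emph{Proof of (ii).} The function $V$ satisfies the triangle inequality, and $V(\x,\x')\le L\|\x-\x'\|$. Take a finite $r/2$-net of $\X$. For each pair of net points, fix a polygonal path with $\Up_0\le V+\omega/2$. Follow each of its segments by a coordinatewise monotone staircase of centers. The exponents in (b) form Riemann sums that converge to $\Up_0$ as $\Delta\to0$.

Begin with (a), move toward the nearest net point, and follow the path to the net point nearest $\x$. Pad with moves (c) to a common number $P$ of slots. The extra exponent is $O(r)$ plus a term that vanishes with $\Delta$. This proves (ii) for small $r$ and then small $\Delta$.

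\emph{Proof of (iii).} We may assume $\omega<h\le\max f-f^*$. Take a small $\eta>0$, with $\delta$ from Lemma \ref{lem:geo}. At time $t$, label each coordinate by a nearest half-integer $m$ in the box. Change the label to $m\pm1$ when $\bar y$ reaches or passes that value. Call the half-open time intervals between changes \emph{excursions}. Before $\zeta$, and within $2n_1$ steps, each coordinate makes at most $\eps^{-2\Delta^{3/2}}$ excursions.

Suppose the event in (iii) occurs at time $u$. Consider an excursion $e$ completed by then, in coordinate $j$ and direction $\pm$. Let $t_e$ be a time in $e$ that minimizes $\pm\partial_jf(\bar\x)$, and let $\kappa_e$ be this minimum rounded down to $\Delta\mathbb Z$. Perform the label changes in the order of the times $t_e$. This produces a path of centers whose ends are within $O(\Delta)$ of $\bar\x_t$ and $\bar\x_u$. The edge that belongs to $e$ lies within $\ell_\infty$-distance $2\Delta$ of $\bar\x_{t_e}$. For small $\Delta$, it therefore contributes at most $\Delta(\kappa_e-\delta/2)_+$ to $\Up_\delta$.

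List the excursions with $\kappa_e>\delta/2$, omitting the first excursion of each coordinate. None of them starts at an outermost half-integer, because such excursions end downhill. For small $\eta$ and $\Delta$, Lemma \ref{lem:geo} gives
\begin{equation}\label{eq:list}
\sum_{e\text{ listed}}\Delta(\kappa_e-\delta/2)\ge h-O(\eta+\Delta)\ge h-\omega.
\end{equation}

Now fix a possible list, specifying for each entry its coordinate, its index among that coordinate's excursions, its direction, and $\kappa_e$. Apply Lemma \ref{lem:upper} successively within each coordinate, and Lemma \ref{lem:prod} across coordinates. The list occurs with probability at most $\prod_e\eps^{\Delta\kappa_e-o(1)}$. The $o(1)$ is uniform, as $\kappa_e$ takes finitely many values. There are at most $(C\eps^{-2\Delta^{3/2}})^p$ lists of length $p$. By \eqref{eq:list}, the total probability is at most
\[
\eps^{h-\omega}\sum_{p\ge1}\Big(C\eps^{\Delta\delta/2-2\Delta^{3/2}-o(1)}\Big)^p\le\eps^{h-\omega},
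\]
provided $4\sqrt\Delta<\delta$ and $k$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}
\begin{proof}
Normalize $f^*=0$. Write $\phi_a=f(\z_a)$, ordered so that $\phi_1\le\dots\le\phi_M$, and put $V_{ab}=V(\z_a,\z_b)$ and $\Gamma_{ab}=\Gamma(\z_a,\z_b)$. Note that $V_{ab}\ge\Gamma_{ab}-\phi_a$. Apply Lemma \ref{lem:trans} with a small $\omega$. Constants in $O(\omega)$ depend only on $M$.

\emph{Step 1: A finite chain.} Let $\tau_0$ be the first time from $k/2$ on at which $\bar\x\in\bigcup_a\mathcal B_a$. Let $\tau_{n+1}$ be the first such time from $\tau_n+Pn_0$ on, and let $\xi_n$ be the index of the ball visited at $\tau_n$. By Lemma \ref{lem:trans}, we may assume that $Pn_0\le\tau_{n+1}-\tau_n\le2n_1$ and that, on $\{\xi_n=a\}$ and for $b\ne a$,
\begin{equation}\label{eq:chain}
\eps^{V_{ab}+4\omega}\le\PP(\xi_{n+1}=b\mid\text{past})\le\eps^{\Gamma_{ab}-\phi_a-4\omega}.
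\end{equation}
The upper bound holds because passing from $\mathcal B_a$ to $\mathcal B_b$ requires reaching the level $\Gamma_{ab}-Lr-o(1)$.

To make \eqref{eq:chain} exact, we redefine the chain when $\zeta\le\tau_{n+1}$. By (ii), the probability of $\{\xi_{n+1}=b,\tau_{n+1}<\zeta\}$ falls short of $\eps^{V_{ab}+2\omega}$ by at most the probability of $\{\zeta\le\tau_{n+1}\}$. Within the latter event, give each $b\ne a$ a fraction $1/M$ of its shortfall, and give the rest to $a$. From then on, and also once $\tau_n>2k$, use the lower bounds in \eqref{eq:chain} as transition probabilities. All these artificial steps have length $Pn_0$. Up to time $2k$, the chain is changed only with negligible probability.

\emph{Step 2: Cuts.} For a nonempty proper set $\mathcal S$ of indices, let $\Gamma(\mathcal S)=\min_{a\in\mathcal S,b\notin\mathcal S}\Gamma_{ab}$. We claim that
\begin{equation}\label{eq:cut}
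\phi_a+V_{ab}\le\Gamma(\mathcal S)\quad\text{for some }a\in\mathcal S,\ b\notin\mathcal S.
\end{equation}
Reversing paths shows that $V(\x,\x')-V(\x',\x)=f(\x')-f(\x)$. The gradient flow stays in $\X$, converges to a stationary point, and has $\Up_0=0$. So the closed sets $\X_a=\{\x:V(\x,\z_a)=0\}$ cover $\X$. By connectedness, any path between stationary points on opposite sides of the cut contains some $\x\in\X_a\cap\X_b$ with $a\in\mathcal S$ and $b\notin\mathcal S$. Then $V_{ab}\le V(\z_a,\x)=f(\x)-\phi_a$, which gives \eqref{eq:cut}.

\emph{Step 3: Occupation counts.} Condition on any history that ends in state $a$. Let $m_b$ be the expected number of visits to $b$ from that step until just before a bounded stopping time. Put $u_b=m_b\eps^{-\phi_b}$. The number of exits from $\mathcal S$ exceeds the number of entries by at most $1_{a\in\mathcal S}$. Taking expectations and using \eqref{eq:chain} and \eqref{eq:cut}, we get for large $k$
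\begin{equation}\label{eq:flux}
\min_{\mathcal S}u\le\eps^{-\Gamma(\mathcal S)-4\omega}1_{a\in\mathcal S}+\eps^{-9\omega}\max_{\mathcal S^c}u.
\end{equation}
Apply this successively to the sets $\{u\ge v\}$, where $v$ runs through the values of $u$ above $u_a$. These sets exclude $a$, so
\begin{equation}\label{eq:occ}
m_b\le\eps^{\phi_b-\phi_a-O(\omega)}m_a\quad\text{for all }b.
\end{equation}

Next, stop on hitting a global minimizer, so that $u$ vanishes at all of them. Fix $b$, and apply \eqref{eq:flux} to $\{u\ge v\}$ for the values $0<v\le u_b$. These sets contain $b$ and no global minimizer, so $\Gamma(\mathcal S)\le\phi_b+H^*$. It follows that $m_b\le\eps^{-H^*-O(\omega)}$. Both bounds extend to unbounded stopping times by monotone convergence.

We have $k\asymp\beta^{-2}\eps^{-D}$ and $D>H^*$. For small $\omega$, the expected hitting time is thus at most $k^{1-c}$ iterations, from any history. Apply Markov's inequality repeatedly. Outside a negligible event, every subinterval of $[k/2,k]$ of length $k/(8M)$ contains some $\tau_n$ with $\phi_{\xi_n}=0$.

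\emph{Step 4: Bounds at a fixed time.} Let $t_b=k/2+bk/(4M)$. Let $\psi_b$ be the largest expected number of visits of the chain to $b$ in a time interval $(t-2n_1,t]\subset[t_b,k]$. Such an interval contains at most $\eps^{-2\omega}$ of the times $\tau_n$. We prove by induction on $b$ that
\begin{equation}\label{eq:psi}
\psi_b\le\eps^{\phi_b-O(\omega)}.
\end{equation}
This is clear if $\phi_b=0$. Otherwise, $\mathcal G=\{1,\dots,b-1\}$ contains all global minimizers. By Step 3, up to a negligible event, a visit to $b$ in the interval belongs to a trip away from $\mathcal G$ that began at a time $\tau_n\in[t_{b-1},t]$.

Put a trip in class $0$ if $t-\tau_n<8n_1$, and in class $p\ge1$ if $2^{p+2}n_1\le t-\tau_n<2^{p+3}n_1$. There are at most $C\ell$ classes. The expected number of class-$p$ trips that start at $a\in\mathcal G$ is at most $C2^p\psi_a$. To visit $b$ in the interval, such a trip must make at least $2^p$ visits outside $\mathcal G$.

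Apply \eqref{eq:occ}, stopping at the return to $\mathcal G$, so that $m_a=1$. Every state outside $\mathcal G$ has value at least $\phi_b$. By Markov's inequality, the trip is that long with conditional probability at most $2^{-p}\eps^{\phi_b-\phi_a-O(\omega)}$. Sum over $p$ and $a$, and multiply by $\eps^{-2\omega}$. This proves \eqref{eq:psi}.

If $\zeta>3k$, some $\tau_n$ lies in $(k-2n_1,k]$. For $0\le h\le\max f$, Lemma \ref{lem:trans}(iii) now gives
\[
\PP(f(\bar\x_k)\ge h,\ \zeta>3k)\le\sum_b\psi_b\,\eps^{h-\phi_b-2\omega}\le\eps^{h-O(\omega)}.
\]
On this event $f(\x_{i,k})=f(\bar\x_k)+o(1)$, by \eqref{eq:cons}. Taking $\omega$ small proves \eqref{eq:main}.

\emph{Step 5: The lower bound.} Choose $h_0>0$ such that, for each $\z\in\X^*$, the component of $\{f\le2h_0\}$ containing $\z$ is interior and contains no other stationary point. We may assume $\eta\le h_0$. This component contains a point $\x$ with $f(\x)=h+\eta/2$. The gradient flow from $\x$ converges to $\z$, so $V(\z,\x)=h+\eta/2$.

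At $t=k-Pn_0$, with probability tending to one, $f(\bar\x_t)$ is below every positive critical value, by Step 4. Then $V(\bar\x_t,\z)=0$ for some $\z\in\X^*$. Lemma \ref{lem:trans}(ii), applied to the corresponding $\x$ with small $\omega$, gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trap}}
\begin{proof}
Let $\z$ attain $H^*$, and let $\mathcal C$ be the component of $\{f<f(\z)+H^*\}$ that contains it. Then $\mathcal C$ contains no global minimizer. By the maximality of $H^*$, $\min_{\mathcal C}f=f(\z)$. Choose $\gamma>0$ smaller than $(H^*-D)/2$ and than every gap between distinct critical values. Take $\omega$ small relative to $\gamma$. Call $\mathcal B_a$ a \emph{bottom ball} if $\z_a\in\mathcal C$ and $\phi_a=f(\z)$.

Suppose $\bar\x$ is in a bottom ball $\mathcal B_a$ at a stopping time in $[k/2,k]$. Start the chain there, and run it until time $2k$. It makes at most $\eps^{-D}$ steps, so \eqref{eq:occ} gives $m_b\le\eps^{\phi_b-\phi_a-D-O(\omega)}$. By Lemma \ref{lem:trans}(iii), $f(\bar\x)$ reaches $\phi_a+H^*-\gamma$ before $\zeta$ and by time $2k$ with probability at most
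\[
\sum_bm_b\,\eps^{\phi_a+H^*-\gamma-\phi_b-2\omega}\le\eps^{\gamma/2}.
\]
If it does not, and $\zeta>3k$, then $\bar\x$ and all agents remain in $\mathcal C$.

The interval $[k,2k]$ contains at least $\eps^{-D+2\omega}$ steps of the chain. The expected number of them in states with $\phi_b>\phi_a$ is at most $\eps^{\gamma-D-O(\omega)}$. So, except with probability $\eps^{\gamma/2}$, one of them has $\phi_b\le\phi_a$. If $\bar\x$ has stayed below the level above, this is a visit to a bottom ball. We can then repeat the argument with $2k$ in place of $k$.

By Lemma \ref{lem:trans}(ii), $\bar\x_{k_0}$ lies in a bottom ball with probability at least $k_0^{-C}$ for large $k_0$. Over $k=k_0,2k_0,4k_0,\dots$, the conditional failure probabilities sum to $O(k_0^{-c})$. The unconditional probabilities of the events $\{\zeta\le3k\}$ sum to $o(k_0^{-C})$. Hence, with positive probability, all agents remain in $\mathcal C$ forever.
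\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}
\begin{proof}
Let $\mathbf Y_k$ have rows $\x_{i,k}-\bar\x_k$. We use the estimate of \cite{DMR}, stated as \cite[Lemma 1]{XDR}, which needs only bounded gradients:
\begin{multline*}
\E[\|\mathbf Y_{k+1}\|^2\mid\mathscr F_k]\le(1-(1-\sigma_2)\beta_k)\|\mathbf Y_k\|^2\\
+C(\beta_k^2+\alpha_k^2/\beta_k).
\end{multline*}
By Lemma \ref{lem:cons}, $\E\|\mathbf Y_K\|^2\to0$ as $K\to\infty$. Hence $\sum_{k\ge K}\beta_k\E\|\mathbf Y_k\|^2\to0$.

The Robbins--Siegmund theorem \cite{RS} concerns nonnegative adapted sequences with $\E[X_{k+1}\mid\mathscr F_k]\le X_k-U_k+W_k$ and $\sum W_k<\infty$. It states that $X_k$ converges and $\sum U_k<\infty$ almost surely. In particular, $\mathbf Y_k\to0$ almost surely.

An agent is clipped only within $O(\beta_k)$ of a wall, by $O(\alpha_k)$, and in the inward direction. At the wall this direction decreases $f$. Smoothness therefore gives
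\begin{multline*}
f(\bar\x_{k+1})\le f(\bar\x_k)-\alpha_k\|\nabla f(\bar\x_k)\|^2+\upsilon_k\\
+C(\alpha_k\|\mathbf Y_k\|+\beta_k^2),
\end{multline*}
where $\upsilon_k=O(\beta_k)$ is a martingale difference. Also $\alpha_k\|\mathbf Y_k\|\le\alpha_k^2/\beta_k+\beta_k\|\mathbf Y_k\|^2$. By \cite{RS}, $f(\bar\x_k)$ converges and $\liminf\|\nabla f(\bar\x_k)\|=0$, so the limit is a critical value.

The sums over $k\ge K$ of the last two terms tend to zero in $L^1$ as $K\to\infty$. Apply Theorem \ref{thm:global} at time $K$, with $\eta$ less than a quarter of the gap between $f^*$ and any other critical value. With probability tending to one, the limit is then $f^*$. Since $\X^*$ is finite and the steps vanish, $\bar\x_k$ converges to one point of $\X^*$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:wall}}
\begin{proof}
Suppose $x^j_{i,k}\le\tau$ for all $i$. Then every message has $j$th coordinate at most $\tau$. If $x^j_{i,k}\ge\tau-r$, the gradient step does not increase that coordinate. Otherwise, the mixed value is at most $\tau-r/2$, and the gradient step adds at most $r/2$. Projection preserves the bound, and induction completes the proof.
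\end{proof}

\begin{thebibliography}{99}
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.
\bibitem{RMHP} A. Reisizadeh, A. Mokhtari, H. Hassani, and R. Pedarsani, ``An exact quantized decentralized gradient descent algorithm,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.
\bibitem{DMR} T. T. Doan, S. T. Maguluri, and J. Romberg, ``Convergence rates of distributed gradient methods under random quantization: A stochastic approximation approach,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{XDR} Z. Xia, J. Du, and Y. Ren, ``Convergence theory of generalized distributed subgradient method with random quantization,'' arXiv:2207.10969, 2022.
\bibitem{AIMM} W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, ``What is the long-run distribution of stochastic gradient descent? A large deviations analysis,'' arXiv:2406.09241, 2024.
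\bibitem{CGS} S. Chen, A. Garcia, and S. Shahrampour, ``On distributed non-convex optimization: Projected subgradient method for weakly convex problems in networks,'' arXiv:2004.13233, 2020.
\bibitem{ZXL} S. Zhang, N. Xiao, and X. Liu, ``Decentralized stochastic subgradient-type methods with communication compression for nonsmooth nonconvex optimization,'' arXiv:2607.01755, 2026.
\bibitem{BW} Y. Bo and Y. Wang, ``Quantization avoids saddle points in distributed optimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 121, 2024.
\bibitem{ACR} T. C. Aysal, M. J. Coates, and M. G. Rabbat, ``Distributed average consensus with dithered quantization,'' \emph{IEEE Trans. Signal Process.}, vol. 56, 2008.
\bibitem{Li} H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein, ``Training quantized nets: A deeper understanding,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{SR} ``On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives,'' arXiv:2612.06845, 2026.
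\bibitem{SKPM} B. Swenson, S. Kar, H. V. Poor, and J. M. F. Moura, ``Annealing for distributed global optimization,'' arXiv:1903.07258, 2019.
\bibitem{GM} S. B. Gelfand and S. K. Mitter, ``Recursive stochastic algorithms for global optimization in $\mathbb R^d$,'' \emph{SIAM J. Control Optim.}, vol. 29, 1991.
\bibitem{ZO} ``SDE approximation of zeroth-order stochastic gradient descent: Finite-time error bound and long-time agreement,'' arXiv:2612.19924, 2026.
\bibitem{Hajek} B. Hajek, ``Cooling schedules for optimal annealing,'' \emph{Math. Oper. Res.}, vol. 13, 1988.
\bibitem{HKS} R. Holley, S. Kusuoka, and D. Stroock, ``Asymptotics of the spectral gap with applications to the theory of simulated annealing,'' \emph{J. Funct. Anal.}, vol. 83, 1989.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.
\bibitem{Tsi} J. N. Tsitsiklis, ``Markov chains with rare transitions and simulated annealing,'' \emph{Math. Oper. Res.}, vol. 14, 1989.
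\bibitem{GV} S. Gade and N. H. Vaidya, ``Private optimization on networks,'' in \emph{Proc. Amer. Control Conf.}, 2018.
\bibitem{Freedman} D. A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol. 3, 1975.
\bibitem{vdD} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol. 84, 1996.
\bibitem{Whitney} H. Whitney, ``Analytic extensions of differentiable functions defined in closed sets,'' \emph{Trans. Amer. Math. Soc.}, vol. 36, 1934.
\bibitem{RS} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971.
\end{thebibliography}

\end{document}
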